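# An Encryption-Rate Theorem for Remote Estimation Against Eavesdroppers With Their Own Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how many bits must be encrypted to make a wiretap useless in remote state estimation. The plant is linear Gaussian, stabilizable and detectable, and may be unstable. The user must recover every measurement exactly and without delay, the public link carries real numbers, and the eavesdropper owns a fixed detectable linear Gaussian sensor. A strategy is called blinding if, at every fixed lag, the wiretap asymptotically does not lower the eavesdropper's mean squared error (MSE). Over all causal strategies, the infimal encryption rate for blinding is shown to be the mutual information rate of the two sensors. This rate is at least $h_A$, the sum of the logarithms of the moduli of the unstable eigenvalues, and it tends to $h_A$ as the eavesdropper's noise grows. Every rate above the threshold is achieved by a sliding-window strategy that does not use the eavesdropper's parameters. For an exactly measured scalar plant, the largest time-averaged filtering MSE that can be forced on the eavesdropper is found in closed form at all rates of at least $h_A$. The formula is proved to fail at every smaller positive rate.

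## I. Introduction

A wireless sensor that reports to a remote estimator can be overheard by any nearby receiver. Some defenses exploit the imperfections of the eavesdropper's channel, as in state-secrecy codes [1] and zero-error wiretap codes [2]. When the eavesdropper hears everything, encryption is the natural defense, and its cost becomes the design issue. This cost has been reduced by scheduling the encryption [3] and by encrypting only some components of the data [4]. Hu, Chen, Weng, Wang and Yu [5] combined the two ideas. They showed that, for an unstable plant, even one encrypted innovation can make the eavesdropper's MSE unbounded. Divergence along prescribed directions was later obtained in [6].

These results concern particular linear strategies and leave open how much encryption is necessary. The apparent answer, almost none, rests on two idealizations. The encrypted word is a real number and so holds infinitely many secret bits. Also, the eavesdropper has no view of the plant apart from the wiretap, although a physical process can often be watched with a poor sensor. This paper counts encryption in bits, gives the eavesdropper a sensor, and optimizes over all causal strategies.

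The fragility of distortion-based secrecy is known in information theory. Without side information, a negligible amount of key can maximize the eavesdropper's distortion, both for memoryless sources [7] and for dynamical systems with symmetric laws [8]. Schieler and Cuff [7] showed that side information changes this, and found the key–distortion region for block coding of memoryless sources. Gaussian memoryless versions appear in [9], [10], and zero-delay secrecy for memoryless sources in [11]. Remote estimation requires zero delay for a source that has memory and may grow exponentially. The contributions for this setting are as follows.

- The infimal encryption rate of lossless blinding strategies is determined. It is given by three Riccati equations. It is bounded below by the quantity $h_A$ of the data-rate theorem [12], and this lower bound persists when the user only needs a bounded MSE.
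- An explicit zero-delay strategy achieves every larger rate. Above a second, finite threshold, it makes the total leakage about the infinite state trajectory arbitrarily small.
- When the state is measured exactly, the price of a family of intermediate privacy levels is determined. For scalar plants this gives the whole rate–MSE curve at rates of at least $h_A$.

**Notations:** $x_{a:b}\triangleq(x_a,\dots,x_b)$. $H(\cdot)$, $h(\cdot)$ and $I(\cdot\,;\cdot)$ denote entropy, differential entropy and mutual information, in nats. $I$ alone is the identity matrix. $X\ge Y$ means that $X-Y$ is positive semi-definite. The *error covariance of $X$ given $U$* is the deterministic matrix $\mathrm{Cov}(X-\mathbb E[X|U])$. The letter $c$ denotes finite constants that may change from line to line.

## II. Preliminary

### A. System Description

The plant and the legitimate sensor are those of [5]:
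$$x_k=Ax_{k-1}+Bw_{k-1},\qquad z_k=Cx_k+v_k,\qquad k\ge1,\tag{1}$$
with $x_k\in\mathbb R^n$ and $z_k\in\mathbb R^m$. In addition, the eavesdropper measures
$$y_k=Fx_k+\eta_k.\tag{2}$$
The noises $w,v,\eta$ are white Gaussian with covariances $Q,R,N>0$. They and the Gaussian initial state $x_0$ are independent and have zero mean.

**Assumption 1.** $(A,B)$ is stabilizable, and $(C,A)$ and $(F,A)$ are detectable.

Under this assumption, the Riccati recursion of each Kalman filter converges to its stabilizing solution, which depends continuously on the system matrices [13], [14]. Let $\Sigma^z$, $\Sigma^y$ and $\Sigma^{zy}$ be the limiting innovation covariances of the filters that use $z$, $y$ and $(z,y)$. Define
$$r^*\triangleq\frac12\ln\frac{\det\Sigma^z\det\Sigma^y}{\det\Sigma^{zy}},\qquad r_\infty\triangleq\frac12\ln\frac{\det\Sigma^z}{\det R},\qquad h_A\triangleq\sum_{|\lambda_i(A)|>1}\ln|\lambda_i(A)|.\tag{3}$$

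### B. Encryption Strategies

At time $k$, a *strategy* sends a public message $\mu_k$ and a secret message $s_k$. Both are measurable functions of $z_{1:k}$ and of private randomness independent of (1) and (2). The public message may consist of real numbers. The secret message is discrete and may be empty.

As in [5], encryption is ideal: the user receives $(\mu_k,s_k)$ and the eavesdropper receives only $\mu_k$. The eavesdropper knows the strategy. A pre-shared key is the special case in which $s_k$ is independent of the data. The *encryption rate* is
$$r\triangleq\limsup_{t\to\infty}H(s_{1:t})/t.\tag{4}$$

A strategy is *lossless* if each $z_k$ is almost surely a function of $(\mu_{1:k},s_{1:k})$. The user then has the optimal Kalman estimate with no delay. A strategy is *tracking* if the error covariance of $x_k$ given $(\mu_{1:k},s_{1:k})$ is bounded in $k$.

Let $P_{k|j}$, $P^y_{k|j}$ and $P^{zy}_{k|j}$ be the error covariances of $x_k$ given $(\mu_{1:j},y_{1:j})$, given $y_{1:j}$, and given $(z_{1:j},y_{1:j})$. Every strategy satisfies $P^{zy}_{k|j}\le P_{k|j}\le P^y_{k|j}$. A strategy is *blinding* if the upper bound is reached asymptotically:
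$$\lim_{k\to\infty}\big(P^y_{k|k+\ell}-P_{k|k+\ell}\big)=0\quad\text{for every }\ell\ge0.\tag{5}$$
The wiretap is then useless for both filtering and fixed-lag smoothing.

### C. Sliding-Window Strategy

Fix $\rho>0$ and nondecreasing integers $\nu_k\ge\rho+1$ with $\nu_k=o(k)$. The sensor draws independent fair bits $\kappa_1,\kappa_2,\dots$. At time $k$ it uses those with indices in
$$W_k\triangleq\{a_k+1,\dots,a_k+\nu_k\},\qquad a_k\triangleq\lfloor\rho(k-1)\rfloor.\tag{6}$$
The secret message $s_k$ consists of the bits of this window that have not yet been sent. The rate is therefore $r=\rho\ln2$.

Let $\varepsilon_k\triangleq z_k-\mathbb E[z_k|z_{1:k-1}]$ be the innovation. Whiten it and apply the standard normal distribution function to each coordinate. This gives independent vectors $u_k$, uniform on $[0,1]^m$. Identify numbers with their binary expansions, and let $\oplus$ be digitwise addition modulo 2. The sensor draws independent uniform vectors $g_{k,i}\in[0,1]^m$ and sends
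$$\mu_k=\big(\xi_k,\{g_{k,i}\}_{i\in W_k}\big),\qquad \xi_k\triangleq u_k\oplus\bigoplus_{i\in W_k}\kappa_ig_{k,i}.\tag{7}$$
The user removes the pad and recovers $\varepsilon_k$, so the strategy is lossless.

Two questions are addressed.

- What is the smallest rate of a lossless blinding strategy?
- How large an MSE can be forced on the eavesdropper at lower rates?

*Remark 1:* The closest earlier result is [7, Corollary 1], where the key rate is a conditional mutual information between a memoryless source and its noisy disclosure. It anticipates the form of $r^*$. The present problem differs in three respects. 1) Block coding is excluded. 2) The source has memory and may be unstable, which produces the floor $h_A$. 3) The lower bound must be derived from the MSE condition (5) alone, for arbitrary non-Gaussian messages.

## III. Main Results

Three lemmas are needed. The first controls the information shared by two signals of the plant, including when the plant is unstable.

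**Lemma 1.** Let $(o,o')$ be $(z,y)$, $(z,x)$ or $(x,y)$, and let $\gamma$ be $r^*$, $r_\infty$ or $\frac12\ln(\det\Sigma^y/\det N)$, respectively. Put $J(a,b)\triangleq I(o_{1:a};o'_{1:b})$. Under Assumption 1, $J(k,k)-J(k-1,k-1)\to\gamma$, and there is a constant $c$ such that, for all $a,b$,
$$J(a,b)\le J(k,k)+c,\qquad k=\min(a,b).\tag{8}$$
Moreover, for each $\gamma'>\gamma$ there is a constant $c_0$ such that
$$I(o_{a+1:b};o'_{1:t}\mid o_{1:a})\le\gamma'(b-a)+c_0,\qquad0\le a<b\le t.\tag{9}$$

**Proof:** See Appendix A. $\square$

The second is a zero-delay soft covering lemma. Soft covering is due to Wyner [15]. The proof combines the averaging argument used for block codes by Hayashi [16] with a decomposition into runs, as in the analysis of random convolutional codes [17].

**Lemma 2.** Apply (7) with rate $r$ to independent zero-mean Gaussian vectors $\varepsilon_1,\dots,\varepsilon_t$ with nonsingular covariances. Let $(\varepsilon_{1:t},V)$ be jointly Gaussian and independent of $(\kappa,g)$. Suppose that $0<\gamma'<r$ and
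$$I(\varepsilon_{a+1:b};V\mid\varepsilon_{1:a})\le\gamma'(b-a)+c_0,\qquad0\le a<b\le t.$$
Then there are $\theta,c>0$, depending only on $(r,\gamma',c_0)$, such that
$$I(\mu_{1:t};V)\le c\sum_{k=1}^t2^{-\theta\nu_k}.\tag{10}$$

**Proof:** See Appendix B. $\square$

The third is a conditional form of Stam's inequality [18], [19]. For $0\le M<N$, define the convex increasing function
$$\psi_N(M)\triangleq-\tfrac12\ln\det(I-N^{-1}M).$$
Its gradient is $\frac12(N-M)^{-1}$.

**Lemma 3.** Let $Y=X+\eta$, where $\mathbb E\|X\|^2<\infty$ and $\eta\sim\mathcal N(0,N)$ is independent of $(X,U)$. Let $M$ be the error covariance of $X$ given $(Y,U)$. Then $M<N$ and
$$h(Y|U)-h(\eta)\ge\psi_N(M).$$
If $(X,U)$ is Gaussian, equality holds and $(N-M)^{-1}=N^{-1}\mathrm{Cov}(Y|U)N^{-1}$.

**Proof:** See Appendix C. $\square$

### A. Sufficient Encryption Rate

**Theorem 1:** Consider the system (1), (2) and the strategy (7) with rate $r$. Under Assumption 1, the following statements hold.

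1. If $r>r^*$, then (10) holds for $V=y_{1:t}$, with $\theta$ and $c$ independent of $t$ and $\{\nu_k\}$. If $r>r_\infty$, the same is true for $V=x_{1:t}$.
2. If $r>r^*$ and $\nu_k=\nu+\lceil\ln^2k\rceil$ for an integer $\nu\ge\rho+1$, then the strategy is blinding.

**Proof:** 1) For every $a$, the vectors $\varepsilon_{1:a}$ and $z_{1:a}$ determine each other. Thus (9), with $\gamma<\gamma'<r$, gives the hypothesis of Lemma 2.

2) To pass from leakage about $y$ to the MSE of the whole state, introduce a fictitious sensor $\tilde y_k=\delta x_k+\tilde\eta_k$ with independent standard white Gaussian noise. Let $r^*(\delta)$ be the threshold (3) for the enlarged sensor $(y,\tilde y)$. It is continuous in $\delta$, and $r^*(0)=r^*$. Hence $r^*(\delta)<r$ for all small $\delta>0$.

Since $\sum_k2^{-\theta\nu_k}<\infty$ for every $\theta>0$, statement 1 gives
$$\sup_tI(\mu_{1:t};y_{1:t},\tilde y_{1:t})<\infty.$$
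Fix $\ell$ and put $O_k\triangleq(y_{1:k+\ell},\tilde y_{1:k-1})$. The chain rule, in the order $y_{1:1+\ell},\tilde y_1,y_{2+\ell},\tilde y_2,\dots$, yields
$$\sum_{k\ge1}I(\mu_{1:k+\ell};\tilde y_k\mid O_k)<\infty.\tag{11}$$

Given $O_k$, the vector $\tilde y_k$ is Gaussian with covariance at most $I+\delta^2P^y_{k|k}\le cI$. Further conditioning on $\mu_{1:k+\ell}$ shifts its mean by $\delta d_k$, where
$$d_k\triangleq\mathbb E[x_k|O_k,\mu_{1:k+\ell}]-\mathbb E[x_k|O_k].$$
Any law with mean $a+d$ has relative entropy at least $\frac12d^T\Sigma^{-1}d$ with respect to $\mathcal N(a,\Sigma)$. This is the Donsker–Varadhan inequality with a linear test function. The $k$th term of (11) is therefore at least $\delta^2\mathbb E\|d_k\|^2/(2c)$, so $\mathbb E\|d_k\|^2\to0$. Since $O_k$ contains $y_{1:k+\ell}$,
$$\mathrm{Tr}\,P_{k|k+\ell}\ge\mathrm{Tr}\,\mathrm{Cov}(x_k|O_k)-\mathbb E\|d_k\|^2.\tag{12}$$

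Let $\Pi_k^\delta\triangleq\mathrm{Cov}(x_k|y_{1:k-1},\tilde y_{1:k-1})$. The vector $y_{k:k+\ell}$ is a fixed linear function of $x_k$ plus nonsingular Gaussian noise independent of $x_k$ and the past. Thus there is a continuous map $\phi$, independent of $k$ and $\delta$, with
$$\mathrm{Cov}(x_k|O_k)=\phi(\Pi_k^\delta),\qquad P^y_{k|k+\ell}=\phi(\Pi_k^0).$$
The limit $\Pi^\delta$ of $\Pi^\delta_k$ is continuous in $\delta$. Letting $k\to\infty$ and then $\delta\to0$ in (12) gives
$$\liminf_k\mathrm{Tr}\,P_{k|k+\ell}\ge\mathrm{Tr}\,\phi(\Pi^0)=\lim_k\mathrm{Tr}\,P^y_{k|k+\ell}.$$
Together with $P_{k|k+\ell}\le P^y_{k|k+\ell}$, this proves (5). $\square$

*Remark 2:* The strategy does not use $F$ or $N$. One strategy of rate $r$ therefore blinds every sensor (2) whose threshold is below $r$. If $r>r_\infty$ and the windows are those of statement 2, the entire transcript carries at most $c2^{-\theta\nu}$ nats about the entire state trajectory.

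### B. Necessary Encryption Rate

The next theorem applies to nonlinear, randomized and data-dependent strategies alike.

**Theorem 2:** Consider the system (1), (2). Under Assumption 1, the following statements hold.

1. Every lossless strategy satisfies, for all $t$,
$$\sum_{k=1}^t\Big[\psi_N(FP_{k|k}F^T)-\psi_N(FP^{zy}_{k|k}F^T)\Big]\le H(s_{1:t}).\tag{13}$$
2. Every lossless blinding strategy has $r\ge r^*$.
3. Every tracking blinding strategy has $r\ge h_A$.

**Proof:** Divide time into blocks of length $L$. For the $i$th block, write $a=(i-1)L$, $b=iL$ and $Y=y_{a+1:b}$, and define
$$\Delta_i\triangleq I(s_{1:b};Y\mid\mu_{1:b},y_{1:a}).$$
Expand $I(s_{1:jL};\mu_{1:jL},y_{1:jL})$ by the chain rule, taking in each block first the messages and then the measurements. Dropping nonnegative terms gives
$$\sum_{i=1}^j\Delta_i\le H(s_{1:jL}),\qquad\text{and hence}\qquad r\ge\frac1L\liminf_i\Delta_i.\tag{14}$$

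1) Take $L=1$. Losslessness gives
$$\Delta_k\ge h(y_k|\mu_{1:k},y_{1:k-1})-h(y_k|z_{1:k},y_{1:k-1}).$$
Apply the inequality of Lemma 3 to the first term and its equality case to the second. Then (13) follows from (14).

2) Fix $L$. Let $X$ stack $Fx_{a+1},\dots,Fx_b$, and let $N_L\triangleq\mathrm{diag}(N,\dots,N)$. Let $M_i$ and $M_i^y$ be the error covariances of $X$ given $(\mu_{1:b},y_{1:b})$ and given $y_{1:b}$. The matrix $M_i^y-M_i$ is positive semi-definite, and its diagonal blocks tend to zero by (5). Hence it tends to zero.

The noise $\eta_{a+1:b}$ is independent of $(X,\mu_{1:b},y_{1:a})$. Lemma 3 and convexity give
$$\begin{aligned}I(\mu_{1:b};Y|y_{1:a})&\le\psi_{N_L}(M_i^y)-\psi_{N_L}(M_i)\\&\le\tfrac12\mathrm{Tr}\big(N_L^{-1}\mathrm{Cov}(Y|y_{1:a})N_L^{-1}(M_i^y-M_i)\big).\end{aligned}$$
For fixed $L$, the covariance $\mathrm{Cov}(Y|y_{1:a})$ is bounded in $i$, so the right-hand side tends to zero. Every blinding strategy thus satisfies
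$$\Delta_i=I(\mu_{1:b},s_{1:b};Y\mid y_{1:a})-o(1),\qquad i\to\infty.\tag{15}$$

If the strategy is lossless, the information in (15) is at least
$$I(z_{1:b};Y|y_{1:a})=J(b,b)-J(b,a)\ge J(b,b)-J(a,a)-c,$$
by Lemma 1 for the pair $(z,y)$. The last expression tends to $Lr^*-c$, with $c$ independent of $L$. By (14), $r\ge r^*-c/L$ for every $L$.

3) Assume $h_A>0$. Choose a full-row-rank $T_u$ with $T_uA=A_uT_u$, where $A_u$ carries all eigenvalues of $A$ of modulus greater than one. Put
$$\zeta\triangleq T_u\mathbb E[x_b|y_{1:b}],\qquad\zeta'\triangleq T_u\mathbb E[x_b|\mu_{1:b},s_{1:b}].$$
Both estimates have bounded error, so $\mathbb E\|\zeta-\zeta'\|^2\le c$ uniformly in $i$ and $L$. By data processing and the Gaussian maximum entropy bound, the information in (15) is at least
$$I(\zeta';\zeta|y_{1:a})\ge h(\zeta|y_{1:a})-c.\tag{16}$$

Stabilizability makes $(A_u,T_uB)$ controllable, so
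$$\Gamma\triangleq\sum_{j=0}^{n-1}A_u^jT_uBQB^TT_u^T(A_u^j)^T>0.$$
For $L\ge n$, keeping only the contribution of $w_{a:a+n-1}$ gives
$$\mathrm{Cov}(\zeta|y_{1:a})=\mathrm{Cov}(T_ux_b|y_{1:a})-T_uP^y_{b|b}T_u^T\ge A_u^{L-n}\Gamma(A_u^{L-n})^T-cI.$$
Since $A_u^{-L}\to0$, this is at least $\frac12A_u^{L-n}\Gamma(A_u^{L-n})^T$ for large $L$. The vector $\zeta$ is conditionally Gaussian and $|\det A_u|=e^{h_A}$, so $h(\zeta|y_{1:a})\ge Lh_A-c$. Now (14)–(16) give $r\ge h_A-c/L$ for all large $L$. $\square$

The two bounds meet, which gives the central result.

**Theorem 3:** Consider the system (1), (2). Under Assumption 1, the following statements hold.

1. The infimum of the rates of lossless blinding strategies is $r^*$.
2. The infimum of the rates of lossless strategies with $\sup_tI(\mu_{1:t};x_{1:t})<\infty$ is $r_\infty$.
3. Let $G\triangleq(e^{\mathrm j\omega}I-A)^{-1}BQ^{1/2}$, $\Lambda_z\triangleq G^HC^TR^{-1}CG$ and $\Lambda_y\triangleq G^HF^TN^{-1}FG$. Then
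$$r^*=h_A+\frac1{4\pi}\int_{-\pi}^{\pi}\ln\frac{\det(I+\Lambda_z)\det(I+\Lambda_y)}{\det(I+\Lambda_z+\Lambda_y)}\,d\omega.\tag{17}$$
In particular, $h_A\le r^*\le r_\infty$, and $r^*\to h_A$ when $N=\sigma^2N_0$ and $\sigma\to\infty$.

**Proof:** Statement 1 follows from Theorems 1 and 2. In statement 2, sufficiency follows from Theorem 1. Necessity follows from Lemma 1 and
$$H(s_{1:t})\ge I(s_{1:t};x_{1:t}|\mu_{1:t})\ge I(z_{1:t};x_{1:t})-I(\mu_{1:t};x_{1:t}).$$

For statement 3, let $K$ be the steady predictor gain for $z$. The return-difference identity [13] states that
$$R+CGG^HC^T=\Xi\Sigma^z\Xi^H,\qquad\Xi\triangleq I+C(e^{\mathrm j\omega}I-A)^{-1}K.$$
Here $\det\Xi=\det(e^{\mathrm j\omega}I-A+KC)/\det(e^{\mathrm j\omega}I-A)$, and $A-KC$ is stable. By Jensen's formula, the mean of $\ln|\det\Xi|$ over $\omega$ is $-h_A$. Therefore
$$\frac12\ln\frac{\det\Sigma^z}{\det R}=h_A+\frac1{4\pi}\int_{-\pi}^\pi\ln\det(I+\Lambda_z)\,d\omega.$$
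Adding the same identity for $y$ and subtracting the one for $(z,y)$ gives (17).

For $X,Y\ge0$ one has $\det(I+X)\le\det(I+X+Y)\le\det(I+X)\det(I+Y)$. Hence the integrand in (17) is nonnegative and is bounded above by both $\ln\det(I+\Lambda_z)$ and $\ln\det(I+\Lambda_y)$. This gives the two bounds, and dominated convergence gives the limit. $\square$

*Remark 3:* If the eavesdropper has no sensor, one secret bit suffices for all time. The sensor sends $(-1)^{\kappa_1}z_k$, and the eavesdropper's estimate is zero by symmetry; this is the mirroring scheme of [8]. Theorem 3 reveals a discontinuity when $h_A>0$. Any detectable sensor, however noisy, raises the cost from one bit in total to at least $h_A$ nats per step.

### C. Privacy Below the Blinding Rate

This subsection considers a sensor that knows the state.

**Assumption 2.** The measurement in (1) is replaced by $z_k=x_k$. Also, $x_0=0$, $B$ has full column rank, $(A,B)$ is stabilizable and $(F,A)$ is detectable.

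For $0<Q'\le Q$, let $P(Q')$ be the limit of $P^y_{k|k}$ when $Q$ is replaced by $Q'$. Write $\bar P_t\triangleq\frac1t\sum_{k=1}^tP_{k|k}$.

**Theorem 4:** Let Assumption 2 hold and let $0<Q'\le Q$. Among lossless strategies for which every limit point of $\{\bar P_t\}$ is at least $P(Q')$, the infimal rate is
$$\psi_N(FP(Q')F^T)=-\tfrac12\ln\det\big(I-N^{-1}FP(Q')F^T\big).\tag{18}$$

**Proof:** The proof of (13) applies with $P^{zy}_{k|k}=0$. Convexity then gives
$$\psi_N(F\bar P_tF^T)\le H(s_{1:t})/t.\tag{19}$$
Passing to a limit point and using monotonicity proves necessity.

For sufficiency, split the data into a public and a protected part, as in [7]. The sensor recovers $w_{k-1}$ from $x_k-Ax_{k-1}$. It forms $w'_{k-1}$ by adding independent $\mathcal N(0,Q'-Q'Q^{-1}Q')$ noise to $Q'Q^{-1}w_{k-1}$. Then $w'_{k-1}$ has covariance $Q'$ and is independent of $w''_{k-1}\triangleq w_{k-1}-w'_{k-1}$. The sensor publishes $w''_{k-1}$ and applies (7) to $\varepsilon_k=w'_{k-1}$, with the windows of Theorem 1(2). This strategy is lossless.

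After subtracting the known response to $w''$, the eavesdropper faces the plant driven by $w'$ alone, and $w''$ is independent of that problem. The first $a$ states of this plant and $\varepsilon_{1:a}$ determine each other. The proof of Theorem 1 therefore applies with the pair $(x,y)$ in Lemma 1. Its threshold is $\frac12\ln(\det\Sigma^y/\det N)$ evaluated at $Q'$, which equals (18) by the Gaussian case of Lemma 3. At every larger rate, $P_{k|k}\to P(Q')$. $\square$

For a scalar plant, let $D(r)$ be the supremum of $\liminf_t\bar P_t$ over lossless strategies of rate at most $r$.

**Theorem 5:** Let Assumption 2 hold with $A=\lambda$, $B=F=1$, $Q=q$ and $N=\sigma^2$.

1. If $r\ge h_A$, and so for all $r\ge0$ when $|\lambda|\le1$,
$$D(r)=\min\{\sigma^2(1-e^{-2r}),\,P(q)\}.\tag{20}$$
2. If $0<r<h_A$, then (20) fails, and
$$\frac r{h_A}\,\sigma^2(1-e^{-2h_A})\le D(r)<\sigma^2(1-e^{-2r}).\tag{21}$$

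**Proof:** See Appendix D. $\square$

*Remark 4:* Between $h_A$ and saturation, the optimal MSE does not depend on the plant. Below $h_A$, the lower bound in (21) comes from switching the encryption on and off. This intermittent strategy approaches at least the fraction $(1-e^{-2h_A})/(2h_A)\ge1-h_A$ of the optimum, so it is nearly optimal for mildly unstable plants.

## IV. Discussion on Practical Issues

### A. Single and periodic encryption

Since $\nabla\psi_N\ge\frac12N^{-1}$, inequality (13) implies
$$\sum_{k=1}^t\mathrm{Tr}\big(N^{-1}F(P_{k|k}-P^{zy}_{k|k})F^T\big)\le2H(s_{1:t}).$$
A lossless strategy that encrypts one word of $\beta$ bits therefore gains at most $2\beta\ln2$ in this weighted error, summed over all time. If $F$ has full column rank, the eavesdropper becomes asymptotically at least as accurate as the user. This does not contradict [5, Theorem 5], where the encrypted word is real-valued and the eavesdropper has no sensor.

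Infrequent encryption remains possible. The bits $\kappa_i$ do not depend on the data, so they can be delivered early, in one encrypted packet of about $\rho L$ bits every $L$ steps. Only the product of the encryption frequency and the packet length matters.

### B. Complexity and precision

With the windows of Theorem 1(2), sensor and user each perform $O(\ln^2k)$ vector XOR operations at step $k$. The vectors $g_{k,i}$ may be drawn and published off-line. With a constant window $\nu$, the work per step is constant, and (10) bounds the leakage by $c2^{-\theta\nu}$ per step.

Since $\oplus$ acts digit by digit, the pad introduces no rounding error, and truncating a public message cannot increase the leakage. Exact recovery still requires a real-valued public link. The accumulation of quantization errors at the user, discussed in [5, Section IV-B], is not treated here. The bound $r\ge h_A$ of Theorem 2(3) does cover quantized strategies.

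## V. Numerical Examples

The values below are evaluated from the formulas; no simulation is involved.

First consider the unstable mass-spring system of [5, Section V]. Its continuous-time matrix has trace 2 and all eigenvalues in the right half-plane, and the sampling period is 0.1 s. Hence $h_A=0.2$ nat, or about 0.289 bit per step. Against any detectable sensor, blinding requires on average at least one secret 128-bit packet per 444 samples.

Next let $A=2$, $B=C=F=Q=R=1$ and $N=\sigma^2$. Solving the Riccati equations gives
$$r^*=\frac12\ln\frac{S(1)S(\sigma^{-2})}{S(1+\sigma^{-2})},\qquad S(a)\triangleq\frac{5+a+\sqrt{(5+a)^2-16}}2.$$

| $\sigma^2$ | $\to0$ | $0.01$ | $1$ | $100$ | $\to\infty$ | no sensor |
|---|---|---|---|---|---|---|
| threshold (bits per step) | 1.194 | 1.187 | 1.053 | 1.001 | 1 | 0 |

Here protection against an arbitrarily accurate sensor costs less than 20% more than protection against an arbitrarily poor one.

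## VI. Conclusion

For a linear Gaussian plant and an eavesdropper with a fixed detectable sensor, lossless blinding is possible above the rate $r^*$ and impossible below it. Instability imposes the floor $h_A$, even if the user only needs a bounded error. For exactly measured scalar plants, the optimal rate–MSE curve was obtained at all rates of at least $h_A$. Three questions are not settled here: whether the rate $r^*$ itself suffices, the threshold for noisy $z$ when (5) is required only for $\ell=0$, and the exact value of $D(r)$ for $0<r<h_A$.

## Appendix

### A. Proof of Lemma 1

For the three pairs, $J(k,k)$ equals, respectively,
$$h(z_{1:k})+h(y_{1:k})-h(z_{1:k},y_{1:k}),\qquad h(z_{1:k})-h(v_{1:k}),\qquad h(y_{1:k})-h(\eta_{1:k}).$$
The increment of each entropy is the entropy of a Gaussian innovation. Convergence of the Riccati recursions gives the first claim.

For (8), suppose $b>a=k\ge1$. The case $a>b$ is symmetric, and $k=0$ is trivial. By the Markov property,
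$$J(k,b)-J(k,k)=I(o_{1:k};o'_{k+1:b}|o'_{1:k})\le I(x_k;o'_{k+1:b}|o'_{1:k}).$$
This vanishes if $o'=x$. Consider $o'=y$; the argument for $z$ is the same.

Let $p_x$ be the law of $y_{k+1:b}$ given $x_k=x$, and choose $K_0$ with $A_0\triangleq A+BK_0$ stable. These outputs are unchanged if one adds $d$ to $x_k$, adds $K_0A_0^jd$ to $w_{k+j}$ for $j\ge0$, and subtracts $FA_0^jd$ from $\eta_{k+j}$ for $j\ge1$. The shifts are square summable. Data processing therefore gives $\mathrm{KL}(p_x\|p_{x+d})\le c\|d\|^2$, uniformly in $k$ and $b$.

Let $x'_k$ be a conditionally independent copy of $x_k$ given $y_{1:k}$. By convexity of relative entropy,
$$I(x_k;y_{k+1:b}|y_{1:k})\le\mathbb E\,\mathrm{KL}(p_{x_k}\|p_{x'_k})\le2c\,\mathrm{Tr}\,P^y_{k|k}.$$
The right-hand side is bounded, which proves (8).

Finally, the left-hand side of (9) equals $J(b,t)-J(a,t)$, which is at most $J(b,b)+c-J(a,a)$. Only finitely many increments of $J(k,k)$ exceed $\gamma'$, so (9) follows. $\square$

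### B. Proof of Lemma 2

Write $u=u_{1:t}$. For $\mathcal T\subset\{1,\dots,t\}$, let $f_{\mathcal T}(u_{\mathcal T},\cdot)$ be the density of the law of $V$ given $u_{\mathcal T}$ with respect to the law of $V$. It exists because $I(u;V)<\infty$. Write $f$ when $\mathcal T$ is the full set.

*1) A moment bound.* Let $\varrho_j\in[0,1)$ be the canonical correlations of $\varepsilon_{\mathcal T}$ and $V$, so that $I(u_{\mathcal T};V)=-\frac12\sum_j\ln(1-\varrho_j^2)$. Let $X_j$ and $X'_j$ be the normalized sum and difference of the $j$th canonical pair. These are independent standard normal variables, and substitution in the Gaussian density gives
$$\ln f_{\mathcal T}(u_{\mathcal T},V)=I(u_{\mathcal T};V)+\tfrac12\sum_j\varrho_j\big(X_j^2-(X'_j)^2\big).$$
For $0<\theta<1$, Bernoulli's inequality gives $1-\theta^2\varrho^2\ge(1-\varrho^2)^{\theta^2}$. Hence
$$\mathbb Ef_{\mathcal T}^\theta=e^{\theta I(u_{\mathcal T};V)}\prod_j(1-\theta^2\varrho_j^2)^{-1/2}\le e^{\theta(1+\theta)I(u_{\mathcal T};V)}.\tag{22}$$

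*2) Averaging over the pad.* For a bit string $d$ of length $a_t+\nu_t$, let $\pi(d)$ have components $\pi_k(d)\triangleq\bigoplus_{i\in W_k}d_ig_{k,i}$. Given $(\kappa,g)$, the vector $\xi=u\oplus\pi(\kappa)$ is uniform, so $\kappa$ is independent of $\mu_{1:t}$. The density of $V$ given $\mu_{1:t}$ is thus the average of $f(\xi\oplus\pi(\kappa'),\cdot)$ over all keys $\kappa'$. Substituting $d=\kappa\oplus\kappa'$ gives
$$I(\mu_{1:t};V)=\mathbb E\ln\mathbb E_d\,f(u\oplus\pi(d),V),$$
where $d$ is uniform.

Let $\mathcal T(d)$ be the set of times $k\le t$ at which $d$ vanishes on $W_k$, and put $p_{\mathcal T}\triangleq\Pr(\mathcal T(d)=\mathcal T)$. For fixed $d$, the components $\pi_k(d)$ are zero on $\mathcal T(d)$. Elsewhere they are uniform and independent of each other and of $(u,V)$. Averaging $f(u\oplus\pi(d),V)$ over $g$ therefore gives $f_{\mathcal T(d)}(u_{\mathcal T(d)},V)$. Using Jensen's inequality twice and the subadditivity of $x\mapsto x^\theta$,
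$$I(\mu_{1:t};V)\le\mathbb E\ln\sum_{\mathcal T}p_{\mathcal T}f_{\mathcal T}\le\frac1\theta\ln\sum_{\mathcal T}p_{\mathcal T}^\theta\,\mathbb Ef_{\mathcal T}^\theta.\tag{23}$$

*3) Decomposition into runs.* Let $p_{\mathcal T}>0$. Split $\mathcal T$ into maximal intervals, called runs, with starting points $\alpha_j$ and lengths $L_j$. Consecutive windows leave no gap, since $\nu_k\ge\rho+1$. The windows of run $j$ therefore cover at least $\nu_{\alpha_j}+\rho(L_j-1)-1$ indices.

Windows from different runs are disjoint. Indeed, suppose $k_1<k_2$ lie in $\mathcal T(d)$ and $W_{k_1}$ meets $W_{k_2}$. Both endpoints of $W_k$ are nondecreasing in $k$, so every intermediate window lies in $W_{k_1}\cup W_{k_2}$, where $d$ vanishes. Then $k_1$ and $k_2$ lie in the same run. Consequently,
$$p_{\mathcal T}\le\prod_j2^{\rho+1-\nu_{\alpha_j}}e^{-rL_j}.\tag{24}$$

Since the $u_k$ are independent, conditioning on further past coordinates can only increase the information between a run and $V$. The chain rule and the hypothesis give
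$$I(u_{\mathcal T};V)\le\sum_jI(u_{\alpha_j:\alpha_j+L_j-1};V\mid u_{1:\alpha_j-1})\le\sum_j(\gamma'L_j+c_0).\tag{25}$$

Choose $\theta\in(0,1)$ with $\chi\triangleq\theta(r-(1+\theta)\gamma')>0$. By (22), (24) and (25), the term of $\mathcal T$ in (23) is at most $\prod_jc_12^{-\theta\nu_{\alpha_j}}e^{-\chi L_j}$, where $c_1\triangleq2^{\rho+1}e^{2|c_0|}$. A set $\mathcal T$ is determined by stating, for each time, whether a run starts there and how long it is. Hence
$$\sum_{\mathcal T}p_{\mathcal T}^\theta\,\mathbb Ef_{\mathcal T}^\theta\le\prod_{k=1}^t\Big(1+c_12^{-\theta\nu_k}\sum_{L\ge1}e^{-\chi L}\Big).$$
Substituting in (23) and using $\ln(1+x)\le x$ proves (10). $\square$

### C. Proof of Lemma 3

Condition on $U=u$, and let $M_u$ be the corresponding error covariance. The score of $Y$ is $-N^{-1}\mathbb E[\eta|Y,U=u]$. The estimation errors of $\eta$ and $X$ differ only in sign, so the Fisher information matrix of $Y$ is
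$$\mathcal J_u=N^{-1}(N-M_u)N^{-1}.$$
It is positive definite by the Cramér–Rao inequality, and thus $M_u<N$.

Stam's inequality [18], [19] states that a $d$-dimensional vector $Y$ with finite variance, smooth density and finite Fisher matrix $\mathcal J$ satisfies $e^{2h(Y)/d}\,\mathrm{Tr}\,\mathcal J\ge2\pi ed$. Apply it to $\mathcal J_u^{1/2}Y$, whose Fisher matrix is $I$. This gives
$$h(Y|U=u)\ge\tfrac12\ln\det(2\pi e\mathcal J_u^{-1})=h(\eta)+\psi_N(M_u).$$
Averaging over $u$ and using convexity proves the inequality. In the Gaussian case, $M_u=M$ and $\mathcal J_u=\mathrm{Cov}(Y|U)^{-1}$, which gives the remaining claims. $\square$

### D. Proof of Theorem 5

By scaling, take $\sigma=1$. Inequality (19) and $P_{k|k}\le P^y_{k|k}$ show that $D(r)$ is at most the right-hand side of (20), for every $r\ge0$. In particular, $D(0)=0$.

*1) Rates $r>h_A$.* One has $P(q')=\Pi/(1+\Pi)$, where $\Pi$ is the positive root of
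$$\Pi^2+(1-\lambda^2-q')\Pi-q'=0.$$
Thus $P(q')$ is continuous and increasing, and it tends to $1-e^{-2h_A}$ as $q'\to0$. By Theorem 4, $D(r)\ge P(q')$ whenever $0<q'\le q$ and $P(q')<1-e^{-2r}$. Taking the supremum proves (20).

*2) Rates $0<r\le h_A$.* Fix $q'\in(0,q]$ and $r'>\psi_1(P(q'))$, so that $r'>r$. Run the strategy of Theorem 4 at rate $r'$ for $L$ steps. Then publish $x_k$ for $L'\ge1$ steps, and repeat with fresh randomness.

Each period starts from a public state, so all periods have the same errors. Their sum over one period is $LP(q')+o(L)$, and the secret entropy of a period is $r'L+o(L)$. The rate can thus be kept at most $r$ with $L+L'=r'L/r+o(L)$. Letting $L\to\infty$ gives $D(r)\ge(r/r')P(q')$. Letting $q'\to0$ and $r'\to h_A$ proves the lower bound in (21), and also (20) at $r=h_A$.

*3) Strict inequality for $0<r<h_A$.* Take a lossless strategy of rate at most $r$, and put $U_k\triangleq(\mu_{1:k},y_{1:k-1})$. Consider observing $\sqrt\tau x_k$ in fresh standard Gaussian noise. Let $I_k(\tau)$ be the information that this observation carries about $x_k$ given $U_k$. Let $m_k(\tau)$ be the MSE of $x_k$ given the observation and $U_k$, so that $m_k(1)=P_{k|k}$.

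By [20] and [21],
$$I_k'(\tau)=\tfrac12m_k(\tau),\qquad m_k'(\tau)=-\mathbb E[\mathcal V^2],$$
where $\mathcal V$ is the posterior variance of $x_k$. Jensen's inequality then gives
$$-c\le m_k'\le-m_k^2,\qquad c\triangleq\sup_k\mathbb E\big(x_k-\mathbb E[x_k|y_{1:k-1}]\big)^4.\tag{26}$$
This constant is finite and does not depend on the strategy.

Since $x_k$ is a function of $(U_k,s_{1:k})$, the chain rule gives
$$H(s_{1:t})\ge\sum_{k=1}^t\big[I_k(1)+I(x_k;\mu_{k+1}|U_k,y_k)\big].\tag{27}$$
Fix $\tau\in(0,1)$, and let $o$ be $\sqrt\tau x_{k+1}$ plus fresh standard Gaussian noise. As an observation of $x_k$, it has signal-to-noise ratio $\tau'\triangleq\lambda^2\tau/(1+q\tau)$, with noise independent of $(x_k,U_k,y_k)$. Also, $I(x_k;o|U_{k+1})\le I_{k+1}(\tau)$. Hence
$$I(x_k;\mu_{k+1}|U_k,y_k)+I_{k+1}(\tau)\ge I(x_k;o|U_k,y_k)=I_k(1+\tau')-I_k(1).$$
Substituting in (27), and noting that $I_k(\tau)$ is bounded in $k$, gives
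$$2H(s_{1:t})\ge\sum_{k=1}^t\int_\tau^{1+\tau'}m_k(v)\,dv-O(1).$$

By (26), one has $m_k(v)\ge P_{k|k}/(1-(1-v)P_{k|k})$ for $v\le1$, and $m_k(v)\ge P_{k|k}-c(v-1)$ for $v\ge1$. Integrate these bounds, average over $k$ using convexity, and take the supremum over strategies. With $D=D(r)$, the result is
$$2r\ge-\ln\big(1-(1-\tau)D\big)+\tau'D-\tfrac c2(\tau')^2.$$
If $D=1-e^{-2r}$, the right-hand side equals $2r$ at $\tau=0$ and has derivative $D(\lambda^2-e^{2r})>0$ there. This is a contradiction for small $\tau>0$. $\square$
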